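\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\kk}{\mathrm{k}}
\newcommand{\ini}{\mathrm{in}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
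\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\bf Linear Quadratic Stochastic Differential Games with Vanishing Time Delays: Stackelberg Leadership and the Arithmetic of the Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent{\bf Abstract:}\quad
We study an $N$-player linear quadratic stochastic differential game with continuous coefficients, in which state and control delays enter the drift and the diffusion, past controls are observed, and nobody is designated as the leader. Suppose that each control enters the diffusion and the coupling terms of the costs with one principal delay, up to sufficiently small secondary terms with other delays. Suppose also that an associated delay-free Riccati system has a regular solution. We prove that the game has exactly one affine subgame perfect equilibrium when all delays are scaled by a small factor, and we identify its limit as the factor tends to zero. Without secondary terms, the limit is the feedback Stackelberg--Nash equilibrium in which the players lead in order of decreasing delay. With them, it is a conjectural variations equilibrium whose conjectures solve a nonlinear factorization problem. In a scalar two-player game, for all but countably many small coupling constants, both limiting costs are continuous at every irrational ratio of the delays and jump at every rational ratio.

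\section{Introduction}

In the model of von Stackelberg \cite{Stack34}, one player commits to an action and the other replies. Two dynamic versions are in common use. In the open-loop version the leader commits at the initial time to a whole control process; the stochastic linear quadratic theory was developed by Yong \cite{Y02}. In the feedback version, due to Simaan and Cruz \cite{SC73} in discrete time and to Ba\c{s}ar and Haurie \cite{BH84} in continuous time, the leader moves first at each instant. Bensoussan et al. \cite{BCCSSY19} extended this version to mixed leadership. L\"u et al. \cite{LMW26} recently derived its Riccati system from a time-inconsistent control problem and proved global solvability in several cases. In all these works the identity of the leader is part of the data.

The same is true of the work on Stackelberg games with time delay. Xu and Zhang \cite{XZ16} obtained open-loop strategies for deterministic systems, and Xu et al. \cite{XSZ18} treated a stochastic system in which the leader's control is delayed. Meng and Shi \cite{MS20} allowed the delayed state and both delayed controls to enter the drift and the diffusion. They represented the open-loop strategy in feedback form, assuming algebraic identities among the coefficients and the solvability of a matrix equation. For a Nash game with additive noise and control delay in the drift, Carmona et al. \cite{CFMS18} described a closed-loop equilibrium by an infinite-dimensional system and proved a verification theorem. For a single controller, feedback theories with memory in the diffusion were given by Hamaguchi and Wang \cite{HW22} and Meng et al. \cite{MWZ25}.

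The model of \cite{MS20} suggests a different question. A delayed control is a decision which has been taken and cannot be revoked, so a delay is itself a commitment. Does the hierarchy then have to be assumed, or do the delays produce it? And can a small delay be neglected? To answer these questions we keep the dynamics of \cite{MS20}, allow different delays, treat all players alike, and look for subgame perfect equilibria in affine strategies. Our contributions are the following.
\begin{itemize}
\item For arbitrary fixed delays, the equilibria are characterized by a nonlinear triangular factorization. If it has a regular solution, there is exactly one affine equilibrium (Theorems \ref{thm3.1} and \ref{thm3.2}).
\item Let each control enter the diffusion and the coupling terms of the costs with a single delay. If the corresponding delay-free Riccati system has a regular solution on $[0,T]$, then the equilibrium exists when the delays are scaled by a small factor. It converges to the feedback Stackelberg--Nash equilibrium in which \emph{the slower players lead} (Theorem \ref{thm6.1}). No smallness of the coefficients is required, and the delays in the drift and in the state are arbitrary.
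\item Existence, uniqueness and convergence persist when sufficiently small terms with further control delays are added (Theorem \ref{thm5.1}, the main result). The limit is then a conjectural variations equilibrium, with conjectures determined by a game on the time scale of the delays.
\item This limit depends on the arithmetic of the delays. In a scalar game with delays $\eps$ and $\theta\eps$ and a small coupling constant, the limiting costs are pure jump functions of $\theta$. For all but countably many such constants they \emph{jump at every rational $\theta$} (Theorem \ref{thm6.2}), although setting $\eps=0$ gives the same game for all $\theta$.
\end{itemize}

Several of the underlying ideas are classical. That irreversibility gives strategic power goes back to Schelling \cite{Sch60}. Maskin and Tirole \cite{MT87} studied short commitments through alternating moves, and \cite{Int26} is a recent study of asynchronous moves in linear quadratic games. Dockner \cite{D92} interpreted steady states of feedback equilibria as conjectural variations equilibria. For one player, our factorization is of the type studied by Gohberg and Krein \cite{GK70} and, on ordered groups, by Helson and Lowdenslager \cite{HL58}. Sensitivity to rational relations among delays is familiar for the spectra of difference equations, see Avellar and Hale \cite{AH80}. To our knowledge, the limit theorem and the dense set of jumps of the equilibrium costs are new.

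Section 2 states the problem, and Section 3 treats fixed delays. Section 4 solves the game on the time scale of the delays, and Section 5 proves the limit theorem. The two applications are in Section 6, and Section 7 concludes.

\section{Problem statement}

Let $T>0$, and let $W$ be a one-dimensional Brownian motion with augmented filtration $\{\mathcal F_t\}$. We write $L^2_{\mathcal F}$ for the square integrable adapted processes on $[0,T]$, $\mathbf S^n$ for the symmetric $n\times n$ matrices, $^\top$ for transposition and $^*$ for the adjoint in $L^2$. Matrices carry the operator norm. The letter $c$ denotes a positive constant which may change from line to line. Outside Section 3 it does not depend on the scale $\eps$ introduced below.

Player $i\in\{1,\dots,N\}$ chooses $u_i(t)\in\R^{k_i}$, and $u=(u_1,\dots,u_N)\in\R^k$. We also use vectors $w=(m,u)\in\R^{n+k}$. The coordinate projections onto $m,u_1,\dots,u_N$ are $\Pi_0,\Pi_1,\dots,\Pi_N$, and $\Pi=I-\Pi_0$. Vectors and matrices indexed by only some of these coordinates are padded with zeros unless otherwise stated. Sums over $i$ run from $1$ to $N$.

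Fix finitely many distinct lags $r_a\in[0,\bar r]$ and a scale $\eps\in(0,1]$. The state $X(t)\in\R^n$ and the output $y(t)\in\R^{n_y}$ satisfy
\begin{equation}\label{state}\left\{\begin{aligned}
dX(t)&=\sum_a\big[A_a(t)X(t-\eps r_a)+B_a(t)u(t-\eps r_a)\big]dt+\sigma(t)y(t)dW(t),\\
y(t)&=\sum_a\big[C_a(t)X(t-\eps r_a)+D_a(t)u(t-\eps r_a)\big],\qquad t\in[0,T],\\
X(t)&=\varphi(t),\quad u(t)=\eta(t),\qquad t\in[-\bar r,0],
\end{aligned}\right.\end{equation}
where $\varphi$ is continuous, $\eta$ is square integrable, and both are deterministic. Every $u\in L^2_{\mathcal F}$ gives a unique solution (see \cite{M84}). Player $i$ minimizes
\begin{equation}\label{cost}
J_i=\E\bigg[\int_0^T\big(y^\top Q_iy+u^\top R_iu\big)dt+X(T)^\top G_iX(T)\bigg].
\end{equation}
The following is assumed throughout.

\medskip\noindent\textbf{(A1)} All coefficients are deterministic and continuous on $[0,T]$. The matrices $Q_i,R_i,G_i$ are symmetric, and $R_i=\Pi_iR_i\Pi_i$ is positive definite on $\R^{k_i}$.

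\medskip No sign is imposed on $Q_i$ or $G_i$. We put $A=\sum_aA_a$ and define $B,C,D$ likewise.

\begin{Remark}\label{rem2.1}
Let $y$ consist of the diffusion coefficient, the current and delayed state, and the delayed controls, and let $\sigma$ select its first block. This gives the dynamics and costs of \cite{MS20}, with continuous coefficients and positive definite weights on the current controls. The delays need no longer be equal.
\end{Remark}

Strategies will be described by operators. Let $(S_\gamma f)(t)=f(t-\eps\gamma)$, where functions on an interval are extended by zero. We consider operators
\[
V=V^\dd+V^\kk,\qquad V^\dd=\sum_{\gamma\in\R}S_\gamma v_\gamma,\qquad (V^\kk f)(t)=\int V(t,s)f(s)ds.
\]
The sum is countable, and $v_\gamma$ is multiplication by a matrix function which vanishes at $s$ unless $s$ and $s+\eps\gamma$ both lie in the interval. We require
\[
|V|_1:=\sum_\gamma(1+|\gamma|)\|v_\gamma\|_\infty<\infty,\qquad |V|_\infty:=\esssup_{t,s}|V(t,s)|<\infty .
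\]
We call $V^\dd$ the \emph{discrete part} and $V^\kk$ the \emph{kernel part}. On the whole line only discrete operators are used. The coefficients and the kernel are determined by $V$, and the class is closed under products and adjoints.

Let $[V]_+$ retain the terms with $\gamma>0$ and the kernel on $t>s$. We call $V$ \emph{strictly causal} if $V=[V]_+$, \emph{anticausal} if $[V]_+=0$, and \emph{causal} if $V^*$ is anticausal. The compression of $V$ to an interval $J$ is $\mathbf 1_JV\mathbf 1_J$, and $V_\tau$ denotes the compression to $[\tau,T]$. We use three elementary facts.
\begin{itemize}
\item[(F1)] On a bounded interval, let $V$ be causal and let $V^\dd$ have a causal inverse. Then so does $V$, with bounds depending only on $|(V^\dd)^{-1}|_1$, $|V|_\infty$ and the length of the interval. Indeed $(V^\dd)^{-1}V-I$ is a Volterra operator with bounded kernel. The same holds for anticausal operators. In particular $I+Y$ is invertible for every strictly causal $Y$, since conjugation by $e^{-\beta t}$ with $\beta$ large makes $|Y|_1<1$.
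\item[(F2)] If $U$ is anticausal, then $[UV]_+=[U[V]_+]_+$. If $U$ also has an anticausal inverse, then $Y\mapsto[UY]_+$ has the inverse $Y\mapsto[U^{-1}Y]_+$ on strictly causal operators.
\item[(F3)] If $\Phi,\Phi'$ are causal, then $(\Phi^*V\Phi')_\tau=\Phi_\tau^*V_\tau\Phi'_\tau$. Compression to any interval is multiplicative on causal operators, and on anticausal operators.
\end{itemize}
Let $\fX$ be the space of strictly causal $Y$ on $L^2([0,T];\R^{n+k})$ with $\Pi_0Y=0$ and $Y^\dd\Pi_0=0$. By (F1), $I+\fX$ is a group.

The players observe the past of $X$ and $u$. Hence they know the process $M$ obtained from $X-X(0)$ by subtracting the integral of the drift in \eqref{state}. An \emph{affine profile} is a pair $(K,f)\in\fX\times L^2([0,T];\R^k)$, which prescribes
\begin{equation}\label{profile}
u(t)=f(t)+(Ku)(t)+\int_0^tK(t,s)\Pi_0\,dM(s).
\end{equation}
The $i$th block of rows is the strategy of player $i$. By variation of constants, this class contains the usual feedbacks with bounded gains on $X(t)$ and on pointwise and distributed past values of $X$ and $u$.

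Subgame perfection requires optimality after every history, including those in which players have deviated or the state has been displaced. We therefore allow an additional drift $m(t)dt$ in \eqref{state}, so that $dM=m\,dt+\sigma y\,dW$, and we add a deviation $e_u(t)$ to the right side of \eqref{profile}. We shall see that every $e=(m,e_u)\in L^2_{\mathcal F}$ determines a unique play. Its costs are denoted by $J_i(e)$.

\begin{mydef}\label{def}
An affine profile is a subgame perfect equilibrium if $J_i(e+e')\geq J_i(e)$ for every $i$, every $\tau\in[0,T)$, every $e\in L^2_{\mathcal F}$ vanishing on $[\tau,T]$, and every $e'=\Pi_ie'\in L^2_{\mathcal F}$ vanishing on $[0,\tau)$. The equilibrium play is the one with $e=0$.
\end{mydef}

Any square integrable play in which only player $i$ departs from \eqref{profile} after $\tau$ arises from some $e'$. Thus the deviations need not be affine. Our problem is the following.

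\medskip Problem \textbf{(DG)}: {\it Find the affine subgame perfect equilibria of \eqref{state}--\eqref{cost}, and determine their limit as $\eps\to0$.}

\section{The game with fixed delays}

In this section $\eps$ is fixed. Consider \eqref{state} without the stochastic integral, with zero initial data and with the additional drift $m$. Let $F(t,s)$ be its fundamental matrix, with $F(t,s)=0$ for $t<s$. The input $w=(m,u)$ gives the state $x=\cX w$ and the output $y=\cY w$, where $\cX$ has no discrete part and
\begin{equation}\label{XY}\begin{gathered}
\cX(t,s)=\Big[F(t,s),\ \sum_aF(t,s+\eps r_a)B_a(s+\eps r_a)\Big],\\
\cY^\dd=\cD:=\sum_aD_aS_{r_a},\qquad \cY(t,s)=\sum_aC_a(t)\cX(t-\eps r_a,s).
\end{gathered}\end{equation}
Put $\Gamma w=(y,u,x(T))\in L^2\times L^2\times\R^n$. Let $\xi_\ini$ be the corresponding triple for the initial data $(\varphi,\eta)$ and zero input.

For $P=(P_1,\dots,P_N)\in L^\infty([0,T];\mathbf S^n)^N$, define $Q_i^P=Q_i+\sigma^\top P_i\sigma$ and the symmetric bilinear form $q_i^P$ by
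\[
q_i^P(\xi,\xi)=\int_0^T\big(y^\top Q_i^Py+u^\top R_iu\big)dt+x^\top G_ix,\qquad \xi=(y,u,x).
\]
Let $H_i[P]$ be the self-adjoint operator with $\langle H_i[P]w,w\rangle=q_i^P(\Gamma w,\Gamma w)$. It is the sum of $\cY^*Q_i^P\cY+R_i$ and the operator with kernel $\cX(T,t)^\top G_i\cX(T,s)$.

For $\Phi\in I+\fX$, the response to an impulse in the state at time $s$ is the matrix-valued triple
\[
\xi^s=(y^s,u^s,x^s),\quad y^s(t)=(\cY\Phi)(t,s)\Pi_0,\quad u^s(t)=\Phi(t,s)\Pi_0,\quad x^s=F(T,s)+\int_s^T\cX(T,t)u^s(t)dt .
\]
Thus $\Gamma\Phi\Pi_0w=\int_0^T\xi^sm(s)ds$. We introduce the following system for $(\Phi,P)$:
\begin{equation}\label{system}\left\{\begin{aligned}
&\Big[\sum_i\Pi_iU_i\Big]_+=0,\qquad U_i:=\Phi^*H_i[P]\Phi,\\
&P_i(s)=q_i^P(\xi^s,\xi^s),\qquad\text{a.e. }s\in[0,T],\quad i=1,\dots,N.
\end{aligned}\right.\end{equation}
For a given $\Phi$, the second line is a linear backward Volterra equation with bounded kernel. It determines $P$ uniquely, and $P$ on $[\tau,T]$ depends only on $\Phi_\tau$.

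For a solution of \eqref{system}, the operator $U:=\sum_i\Pi_iU_i\Pi$ on $L^2([0,T];\R^k)$ is anticausal. The operator $\Omega_i:=\Pi_iU_i\Pi_i$ is anticausal and self-adjoint, hence a multiplication operator. We call the solution \emph{regular} if $U$ has an anticausal inverse and each $\Omega_i$ is uniformly positive definite on $\R^{k_i}$. Finally, define $b_i\in L^2$ by $\langle b_i,v\rangle=q_i^P(\xi_\ini,\Gamma\Phi v)$.

\begin{mythm}\label{thm3.1}
Let {\bf(A1)} hold. An affine profile $(K,f)$ is a subgame perfect equilibrium if and only if $\Phi=(I-K)^{-1}$ and the associated $P$ satisfy \eqref{system}, $\Omega_i\geq0$ for all $i$, and
\begin{equation}\label{f}
Uf+\sum_i\Pi_ib_i=0.
\end{equation}
\end{mythm}

\begin{proof}
Take any affine profile, and define $P$ by the second line of \eqref{system}. Put $v=f+e$ and $Z=\sigma y$. Equation \eqref{profile} with the deviation reads
\[
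w=v+Kw+\int_0^\cdot K(\cdot,s)\Pi_0Z(s)dW(s).
\]
Apply $\Phi$, and use $\Phi K=\Phi-I$, the stochastic Fubini theorem and variation of constants. This gives the equivalent form
\begin{equation}\label{play}
\xi:=(y,u,X(T))=\xi_\ini+\Gamma\Phi v+\int_0^T\xi^sZ(s)dW(s).
\end{equation}
The first component is a linear stochastic Volterra equation for $y$ with bounded kernel. So the play exists and is unique.

We have $J_i(e)=\E\,q_i^P(\xi,\xi)-\E\int_0^TZ^\top P_iZ\,dt$. Insert \eqref{play}. By It\^o's isometry and the equation for $P_i$, the square of the stochastic integral cancels the last term. The product of the stochastic integral with a deterministic triple has mean zero. Moreover
\begin{equation}\label{cross}
q_i^P(\Gamma\Phi v,\xi^s)=\int_0^Tv(t)^\top U_i(t,s)\Pi_0\,dt.
\end{equation}
Since $e$ is adapted, we obtain
\begin{equation}\label{J}
J_i(e)=q_i^P(\xi_\ini,\xi_\ini)+\E\bigg[\langle U_iv,v\rangle+2\langle b_i,v\rangle+2\int_0^Te(t)^\top\!\int_0^tU_i(t,s)\Pi_0Z(s)dW(s)\,dt\bigg].
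\end{equation}

Suppose the stated conditions hold, and take $e,e'$ as in Definition \ref{def}. The play before $\tau$ does not depend on $e'$, and $[\Pi_iU_i]_+=0$. Hence adding $e'$ does not change the last term of \eqref{J}, and $\langle U_ie,e'\rangle=0$. By \eqref{f},
\[
J_i(e+e')-J_i(e)=\E\langle\Omega_ie',e'\rangle\geq0 .
\]

Conversely, let the profile be an equilibrium, and take $e,e'$ deterministic. The last term of \eqref{J} then has mean zero, so
\[
\langle U_ie',e'\rangle+2\langle U_i(f+e)+b_i,e'\rangle\geq0 .
\]
Scaling $e'$ shows that the second term vanishes and the first is nonnegative. The choice $\tau=0$ gives \eqref{f} and $\Omega_i\geq0$. It follows that $\mathbf 1_{[\tau,T]}\Pi_iU_i\mathbf 1_{[0,\tau)}=0$ for all $\tau$. Countably many of these rectangles cover $\{t>s\}$, so $[\Pi_iU_i]_+=0$.
\end{proof}

We record how the system changes under a perturbation. Let $\Phi'=\Phi(I+Y)$ with $Y\in\fX$, let $P'=P+p$, and write $Y^s=Y(\cdot,s)\Pi_0$. Then
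\begin{equation}\label{pert}
U_i'=(I+Y)^*\big(U_i+\Delta_i(p)\big)(I+Y),\qquad \xi'^s=\xi^s+\Gamma\Phi Y^s,\qquad \Delta_i(p):=(\sigma\cY\Phi)^*p_i(\sigma\cY\Phi).
\end{equation}
A strategy may react with arbitrarily short lags, so uniqueness does not follow from a finite backward induction. It nevertheless holds.

\begin{mythm}\label{thm3.2}
Let {\bf(A1)} hold. If \eqref{system} has a regular solution, then it has no other solution, and the game has exactly one affine subgame perfect equilibrium.
\end{mythm}

\begin{proof}
Let $(\Phi,P)$ be regular and let $(\Phi',P')$ be any solution. Use the notation of \eqref{pert}, and let $\tau$ be the smallest time with $Y_\tau=0$. Then $p=0$ on $[\tau,T]$. Suppose $\tau>0$. Compress everything to $[\tau-h,T]$, where $h\leq1$ is small, and put $J=[\tau-h,\tau)$. By causality, $Y=Y\mathbf 1_J$ and $\Delta_i(p)=\mathbf 1_J\Delta_i(p)\mathbf 1_J$. Subtracting the two systems gives
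\begin{equation}\label{diff}
[UY]_++\Big[\sum_i\Pi_i\big(Y^*[U_i]_++Y^*U_iY+(I+Y)^*\Delta_i(p)(I+Y)\big)\Big]_+=0 .
\end{equation}
The second bracket has rows only at times in $J$. The rows in $[\tau,T]$ therefore give $U_\tau\mathbf 1_{[\tau,T]}Y=0$. Hence $Y=\mathbf 1_JY\mathbf 1_J$, and we may compress \eqref{diff} to $J$.

On $J$ use the submultiplicative norm $\|V\|_h=|V|_1+\sqrt h\,|V|_\infty$. The compression to $J$ of a fixed strictly causal operator tends to zero in this norm as $h\to0$, because only lags with $0<\eps\gamma<h$ remain. This applies to $Y$ and to $[U_i]_+$. By \eqref{cross}, \eqref{pert} and the boundedness of the kernels,
\[
\|p\|_\infty\leq ch\|p\|_\infty+ch\big(|Y|_\infty+|Y|_\infty^2\big),
\]
so $\|\Delta_i(p)\|_h\leq c\|p\|_\infty\leq c\sqrt h\,\|Y\|_h$ for small $h$. Now \eqref{diff} and (F2) give $\|Y\|_h\leq o(1)\|Y\|_h$. Thus $Y_{\tau-h}=0$ for small $h$, a contradiction.

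So the solution is unique. Since $U$ is invertible, \eqref{f} determines $f$, and Theorem \ref{thm3.1} gives the last assertion.
\end{proof}

\begin{Remark}
This equilibrium is a feedback of the state of the delay system. After any history, the profile acts on $[\tau,T]$ as $(K_\tau,f^\tau)$ with an $\mathcal F_\tau$-measurable $f^\tau$. Equation \eqref{f} on $[\tau,T]$, applied conditionally, expresses $f^\tau$ linearly through the restrictions of $X$ and $u$ to $[\tau-\eps\bar r,\tau]$.
\end{Remark}

\section{The game on the time scale of the delays}

The discrete part of $H_i[P]$ is $R_i+\cD^*Q_i^P\cD$. It couples decisions taken within a time of order $\eps$, and its size does not decrease with $\eps$. In this section we solve the corresponding part of \eqref{system}.

Choose a \emph{principal lag} $\delta_i\in\{r_a\}$ for each player and a continuous $\R^{n_y\times k}$-valued function $\check D$. The size of the \emph{secondary terms} is
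\begin{equation}\label{kappa}
\kappa=\sum_a\Big\|D_a-\sum_{i:\,\delta_i=r_a}\check D\Pi_i\Big\|_\infty .
\end{equation}
Thus $\kappa=0$ means that the controls enter $y(t)$ as $\sum_i\check D(t)\Pi_iu(t-\eps\delta_i)$.

We begin with a static game. Player $i$ minimizes $u^\top h_iu+2l_i^\top u$, where $h_i\in\mathbf S^k$. The players move in order of decreasing $\delta_i$, and those with equal $\delta_i$ move simultaneously. We call $h=(h_1,\dots,h_N)$ \emph{regular} if there is a matrix $\lambda$ such that, with $g_i=\lambda^\top h_i\lambda$ and $g=\sum_i\Pi_ig_i$,
\begin{equation}\label{static}\left\{\begin{aligned}
&\Pi_i(\lambda-I)\Pi_j=0\ \text{ if }\delta_i\geq\delta_j,\qquad \Pi_ig_i\Pi_j=0\ \text{ if }\delta_i<\delta_j,\\
&\Pi_ig_i\Pi_i>0\ \text{ on }\R^{k_i},\qquad g\text{ is invertible}.
\end{aligned}\right.\end{equation}
Here $\lambda\Pi_j$ is the response of all players to a deviation of player $j$. The outcome of the static game is given by $\Pi_i\lambda^\top(h_iu+l_i)=0$ for all $i$.

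Backward induction determines the columns $\lambda\Pi_j$ in order of increasing $\delta_j$. Each solves a linear system whose matrix is the compression of $\sum_i\Pi_i\lambda^\top h_i=g\lambda^{-1}$ to the players with $\delta_i<\delta_j$. This matrix involves only columns already found, and it is invertible because $g$ and $\lambda$ are block triangular. Hence $\lambda=\lambda(h)$ is unique, the regular tuples form an open set, and $\lambda$ is smooth on it.

Given a matrix function $\Lambda(t,P)$, consider the Riccati system
\begin{equation}\label{Ric}\left\{\begin{aligned}
&\dot P_i+P_i(A+B\Theta)+(A+B\Theta)^\top P_i+(C+D\Theta)^\top Q_i^P(C+D\Theta)+\Theta^\top R_i\Theta=0,\\
&\Pi_i\Lambda(t,P)^\top\big[R_i\Theta+B^\top P_i+D^\top Q_i^P(C+D\Theta)\big]=0,\\
&P_i(T)=G_i,\qquad i=1,\dots,N.
\end{aligned}\right.\end{equation}
It describes a feedback $u=\Theta X$ for the game without delay, in which player $i$ conjectures that a deviation $e_i$ changes the control vector by $\Lambda\Pi_ie$. This is what we mean by a conjectural variations equilibrium. Put $h_i(t,P)=R_i+\check D^\top Q_i^P\check D$. Our second assumption concerns only ordinary differential equations.

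\medskip\noindent\textbf{(A2)} System \eqref{Ric}, with $\check D$ in place of $D$ and with $\Lambda=\lambda(h(t,P))$, has a solution $\check P$ on $[0,T]$ such that $h(t,\check P(t))$ is regular for all $t$.

\medskip To pass from matrices to operators, let $S=\sum_j\Pi_jS_{\delta_j}$, which is unitary on $L^2(\R;\R^k)$. For a bounded matrix function $a$, put $a^\sharp=S^*aS$. The map $a\mapsto a^\sharp$ preserves products and adjoints, and the block $(i,j)$ of $a^\sharp$ has the single lag $\delta_j-\delta_i$. Let $h(\cdot)$ be measurable with values in a compact set $\mathcal K$ of regular tuples. By \eqref{static},
\begin{equation}\label{sharp}
\lambda^\sharp-I\text{ is strictly causal},\qquad g_i^\sharp=(\lambda^\sharp)^*h_i^\sharp\lambda^\sharp,\qquad g^\sharp\text{ and }(g^\sharp)^{-1}=(g^{-1})^\sharp\text{ are anticausal}.
\end{equation}

We use these operators on $\R$ and, by compression, on intervals $[\tau,T]$. In the second case we require $h_i(t)=\Pi_ih_i(t)\Pi_i$ for $t>T$. All the matrices involved are then block diagonal for $t>T$, so the operators commute with $\mathbf 1_{(-\infty,T]}$. By (F3), \eqref{sharp} remains true after compression.

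\begin{mylem}\label{lem4.1}
There are $\chi_0,\rho_0,c>0$, depending only on $\mathcal K$ and the $\delta_i$, with the following property. On $\R$ or on $[\tau,T]$, let $H_i$ be self-adjoint discrete operators with $\chi:=\sum_i|H_i-h_i^\sharp|_1\leq\chi_0$. Then there is exactly one discrete $\Psi$ such that $\Psi-I$ is strictly causal, $|\Psi-\lambda^\sharp|_1\leq\rho_0$, and
\begin{equation}\label{fast}
[V]_+=0,\qquad\text{where }V=\sum_i\Pi_iV_i,\quad V_i=\Psi^*H_i\Psi .
\end{equation}
It satisfies $|\Psi-\lambda^\sharp|_1\leq c\chi$ and $\Pi_iV_i\Pi_i\geq c^{-1}\Pi_i$, and $V$ has an anticausal inverse with $|V^{-1}|_1\leq c$. Moreover, the map
\[
\cL Y=\Big[VY+\sum_i\Pi_iY^*V_i\Big]_+
\]
has an inverse of norm at most $c$ on the strictly causal discrete operators with $|\cdot|_1$. On $[\tau,T]$, the same holds on the strictly causal kernel operators with $|\cdot|_\infty$, and both bounds persist after compression to any $[\tau',T]$.
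\end{mylem}

\begin{proof}
Let $\cL^\sharp$ be defined as $\cL$, with $g_i^\sharp$ in place of $V_i$. By (F2),
\[
[(g^{-1})^\sharp\cL^\sharp Y]_+=Y+\mathcal TY,\qquad (\mathcal TY)_{aj}=\Big[\sum_{i,l}(g^{-1})^\sharp_{ai}\,(Y_{li})^*\,(g_i^\sharp)_{lj}\Big]_+,
\]
where the double subscripts denote blocks. The first factor vanishes unless $\delta_i\leq\delta_a$. The first two factors are anticausal, so a term survives the truncation only if $\delta_l<\delta_j$. Thus $(\mathcal TY)_{aj}$ involves only blocks $Y_{li}$ with $\delta_l+\delta_i<\delta_a+\delta_j$. These sums take at most $N^2$ values, so $\mathcal T^{N^2}=0$. Hence $\cL^\sharp$ has a bounded inverse on both spaces, given by a finite sum.

Write $\Psi=\lambda^\sharp(I+Y)$. By \eqref{sharp}, equation \eqref{fast} is equivalent to
\begin{equation}\label{iteration}
Y=-(\cL^\sharp)^{-1}\Big[\sum_i\Pi_i\Big(Y^*g_i^\sharp Y+(I+Y)^*(\lambda^\sharp)^*(H_i-h_i^\sharp)\lambda^\sharp(I+Y)\Big)\Big]_+ .
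\end{equation}
For $\chi_0$ small, the right side maps a ball of fixed small radius into itself and has Lipschitz constant at most $1/2$ there. Its fixed point satisfies $|Y|_1\leq c\chi$. This gives existence, uniqueness and $|V_i-g_i^\sharp|_1\leq c\chi$. The last bound is preserved by compression. After decreasing $\chi_0$, the remaining claims follow from it and from Neumann series.
\end{proof}

We apply the lemma twice. Under (A2), choose $\rho>0$ so that $h(t,P)$ is regular on the compact set
\[
\mathcal O=\{(t,P):0\leq t\leq T,\ |P-\check P(t)|\leq\rho\}.
\]
Let $\mathcal K$ consist of $h(\mathcal O)$ and the regular tuple $(R_i(T))_i$.

First freeze $(t,P)\in\mathcal O$. On $\R$, take the constant tuple $h(t,P)$ and the operators with constant coefficients
\begin{equation}\label{frozen}
H_i=R_i(t)+\Big(\sum_aD_a(t)S_{r_a}\Big)^*Q_i^P(t)\Big(\sum_aD_a(t)S_{r_a}\Big).
\end{equation}
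Here $\chi\leq c\kappa$ for $\kappa\leq1$. For small $\kappa$ the lemma gives $\Psi=\sum_\gamma S_\gamma\psi_\gamma(t,P)$, with constant coefficients which do not depend on $\eps$. The matrix $\psi_\gamma$ is the equilibrium response to a deviation after the time $\eps\gamma$. From now on the conjecture is the total response,
\begin{equation}\label{Lambda}
\Lambda(t,P):=\sum_\gamma\psi_\gamma(t,P).
\end{equation}

\begin{mylem}\label{lem4.2}
Let {\bf(A1)} and {\bf(A2)} hold. There is $\kappa_0>0$, depending only on $T$, $\bar r$, the $\delta_i$ and $A,B,C,\check D,\sigma,Q_i,R_i,G_i$, such that the following holds for $\kappa\leq\kappa_0$.
\begin{itemize}
\item[(i)] System \eqref{Ric} with \eqref{Lambda} has a unique solution $(P,\Theta)$ on $[0,T]$ with $(t,P(t))\in\mathcal O$. Along it, $\Lambda$ and $\sum_i\Pi_i\Lambda^\top(R_i+D^\top Q_i^PD)\Lambda$ are continuous and invertible.
\item[(ii)] For small $\eps$, Lemma \ref{lem4.1} applies on $[0,T]$ to $H_i=H_i[P]^\dd$, and gives an operator $\Psi^\eps$.
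\item[(iii)] For each $l\geq1$ there are causal discrete operators $\Psi^{\eps,l}$, with a finite set of lags independent of $\eps$, such that $|\Psi^\eps-\Psi^{\eps,l}|_1\leq c2^{-l}$. As $\eps\to0$, their coefficients converge locally uniformly on $[0,T)$ to continuous functions whose sum is within $c2^{-l}$ of $\Lambda(t,P(t))$.
\end{itemize}
\end{mylem}

\begin{proof}
(i) On operators with constant coefficients, summing the coefficients preserves products and adjoints. Applied to Lemma \ref{lem4.1}, this gives $|\Lambda-\lambda|\leq c\kappa$ and the stated invertibility, uniformly on $\mathcal O$. So the second line of \eqref{Ric} determines $\Theta$ as a function of $(t,P)$. The contraction \eqref{iteration} is continuous in $t$ and Lipschitz in $P$, and hence so are $\Lambda$ and $\Theta$. Since also $|D-\check D|\leq\kappa$, the resulting vector field differs from that of (A2) by at most $c\kappa$ on $\mathcal O$. Gronwall's inequality keeps the solution in $\mathcal O$ on all of $[0,T]$ when $\kappa$ is small.

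(ii) Put $h(t)=h(t,P(t))$ on $[0,T]$, $h(t)=h(0)$ for $t<0$, and $h_i(t)=R_i(T)$ for $t>T$. The compression of $h_i^\sharp$ to $[0,T]$ is
\[
R_i\big((\cdot+\eps\delta_i)\wedge T\big)+(\check DS)^*Q_i^P(\check DS).
\]
Hence $\chi\leq c\kappa+o(1)$ as $\eps\to0$.

(iii) Let $\Psi^{\eps,l}$ come from the $l$th iterate of \eqref{iteration}, started at zero. It is obtained from $H_i$, $h_i^\sharp$, $\lambda^\sharp$, $g_i^\sharp$ and $(g^{-1})^\sharp$ by a fixed finite sequence of sums, products, adjoints and truncations. The iteration commutes with compression to $[\tau,T]$ by (F3). We may therefore perform it on $[-1,T]$, with the data extended by constants to the left. For $s$ in a compact subset of $[0,T)$ and small $\eps$, each coefficient at $s$ is then a fixed polynomial in the values of continuous functions at finitely many points $s+\eps\gamma$. It converges uniformly to the coefficient of the $l$th iterate for the problem frozen at $(s,P(s))$. Both iterations converge at the rate $2^{-l}$.
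\end{proof}

\section{The vanishing delay limit}

In this section (A1) and (A2) hold, $\kappa\leq\kappa_0$, and $P,\Theta,\Lambda,\Psi^\eps$ are as in Lemma \ref{lem4.2}. We extend $\Lambda$ and $\Psi^\eps$ by the identity on the $m$-component. We first construct an approximate solution of \eqref{system} and then correct it.

Let $\Xi(t,s)$ be the transition matrix of $A+B\Theta$, with $\Xi(t,s)=0$ for $t<s$. Let $\cZ$ be the operator with kernel $\Xi(t,s)[I,B(s)]$, and put
\[
\hat\Phi=(I+\Theta\cZ)\Psi^\eps\in I+\fX,\qquad \Phi^0=(I+\Theta\cZ)\Lambda .
\]
Objects of Section 3 built from $(\hat\Phi,P)$ carry a hat. Those built from $(\Phi^0,P)$ for the system with $\eps=0$ carry the superscript $0$; in particular
\[
\xi^{0,s}=\big((C+D\Theta)\Xi(\cdot,s),\ \Theta\Xi(\cdot,s),\ \Xi(T,s)\big).
\]

Consider the deterministic system with $\eps=0$ on $[s,T]$, with input $w=\Theta x+v$. Differentiating $x^\top P_ix$ and using \eqref{Ric}, we find for its triple $\xi$ that
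\begin{equation}\label{square}
q_i^P(\xi,\xi)=x(s)^\top P_i(s)x(s)+\int_s^T\big[v^\top(R_i+D^\top Q_i^PD)v+2v^\top N_ix\big]dt,
\end{equation}
where $N_i=[I,B]^\top P_i+R_i\Theta+D^\top Q_i^P(C+D\Theta)$ satisfies $\Pi_i\Lambda^\top N_i=0$. With $s=0$ and $x(0)=0$ we have $x=\cZ v$, so
\[
U_i^0=\Lambda^\top(R_i+D^\top Q_i^PD)\Lambda+\Lambda^\top N_i\cZ\Lambda+(\Lambda^\top N_i\cZ\Lambda)^*.
\]
This gives the first of the identities
\begin{equation}\label{limit}
[\Pi_iU_i^0]_+=0,\qquad q_i^P(\xi^{0,s},\xi^{0,s})=P_i(s),\qquad U^0f^0+\sum_i\Pi_ib_i^0=0,
\end{equation}
where $f^0$ is defined by $\Phi^0f^0=\Theta\Xi(\cdot,0)\varphi(0)$. The second is \eqref{square} with $v=0$. For the third, take $s=0$, $x(0)=\varphi(0)$ and $v=\Lambda\Pi_ie$. Then $\xi=\xi_\ini^0+\Gamma^0\Phi^0(f^0+\Pi_ie)$, and the right side of \eqref{square} has no term linear in $e$.

The kernels for $\eps>0$ and $\eps=0$ may differ by an amount of order one near the diagonal and near the terminal time. We therefore introduce a weaker norm,
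\[
|V|_2=\esssup_s\Big(\int_0^T|V(t,s)|^2dt\Big)^{1/2}.
\]
The norm of $V$ as an operator on $L^2$ is at most $|V|_1+\sqrt T\,|V|_2$.

\begin{mylem}\label{lem5.1}
The operators $\hat\Phi$, $\cY\hat\Phi$ and $\hat U_i$ are bounded in $|\cdot|_1+|\cdot|_\infty$ uniformly in $\eps$, and $\hat U_i^\dd=V_i$. The residual $\cR=[\sum_i\Pi_i\hat U_i]_+$ has no discrete part. As $\eps\to0$,
\[
|\cR|_2\to0,\qquad \esssup_s\|\hat\xi^s-\xi^{0,s}\|\to0,\qquad \xi_\ini\to\xi_\ini^0,
\]
and $\Gamma\hat\Phi$ and its adjoint converge strongly to $\Gamma^0\Phi^0$ and its adjoint.
\end{mylem}

\begin{proof}
The first two sentences follow from \eqref{XY} and Lemma \ref{lem4.1}. Call a uniformly bounded family of kernels \emph{convergent} if it converges, uniformly on compact subsets of $\{(t,s)\in[0,T)^2:t\neq s\}$, to a kernel which is continuous on that set. Convergence is preserved by sums, adjoints and operator products. It implies convergence in the Hilbert--Schmidt norm. For causal kernels it also implies convergence in $|\cdot|_2$, because the columns with $s\geq T-\beta$ have norm at most $c\sqrt\beta$.

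By Gronwall's inequality, $F$ converges uniformly to the transition matrix of $A$, and $\xi_\ini\to\xi_\ini^0$. Hence the kernels of $\cX$ and $\cY$ are convergent. Let $V$ be a convergent family of kernel operators. Then $V\Psi^\eps$ and $(\Psi^\eps)^*V$ are convergent, and so is $\Psi^\eps V$ if $V$ is causal. The limits are obtained by replacing $\Psi^\eps$ with $\Lambda$. To see this, replace $\Psi^\eps$ with the finite sum $\Psi^{\eps,l}$ of Lemma \ref{lem4.2}(iii), let $\eps\to0$, and then let $l\to\infty$. The same approximation shows that $\Psi^\eps\to\Lambda$ and $(\Psi^\eps)^*\to\Lambda^\top$ strongly. All these statements also hold for $\cD$, with limit $D$.

It follows that the kernels of $\hat\Phi$ and $\cY\hat\Phi$ converge to those of $\Phi^0$ and $\cY^0\Phi^0$. Likewise, the row $(\cX\hat\Phi)(T,\cdot)$ is bounded and converges locally uniformly on $[0,T)$. This proves the claims about $\hat\xi^s$ and $\Gamma\hat\Phi$. It also shows that the kernel of $\hat U_i$ converges to that of $U_i^0$. By \eqref{limit}, $|\cR|_2\to0$.
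\end{proof}

We look for an exact solution $(\hat\Phi(I+Y),P+p)$. Let $\mathfrak B=\fX\times L^\infty([0,T];\mathbf S^n)^N$, with the norm
\[
\|(Y,p)\|=\|Y\|+\|p\|_\infty,\qquad \|V\|:=|V|_1+|V|_2+\eps^{1/4}|V|_\infty .
\]
By \eqref{pert}, system \eqref{system} becomes $\fF(Y,p)=0$, where $\fF:\mathfrak B\to\mathfrak B$ has the components
\[
\Big[\sum_i\Pi_i(I+Y)^*\big(\hat U_i+\hat\Delta_i(p)\big)(I+Y)\Big]_+,\qquad P_i(s)+p_i(s)-q_i^{P+p}\big(\hat\xi^s+\Gamma\hat\Phi Y^s,\hat\xi^s+\Gamma\hat\Phi Y^s\big).
\]

\begin{mylem}\label{lem5.2}
The map $\fF$ is a polynomial of degree at most three, whose multilinear coefficients are bounded uniformly in $\eps$. For small $\eps$, its derivative at zero is invertible and $\|\fF'(0)^{-1}\|\leq c$.
\end{mylem}

\begin{proof}
{\it Step 1: products.} Let $Y\in\fX$. If $|V|_1+|V|_\infty\leq c$, the inequalities of Minkowski and Cauchy--Schwarz give
\begin{equation}\label{prod1}
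|VY|_1\leq c|Y|_1,\qquad |VY|_2+|V^\kk Y|_\infty+|Y^*V^\kk|_\infty\leq c(|Y|_1+|Y|_2),\qquad |V^\dd Y|_\infty\leq c|Y|_\infty .
\end{equation}
Hence $\|VY\|\leq c\|Y\|$. For an arbitrary $V$ we have $\|(Y^\dd)^*V\|\leq|Y|_1\|V\|$ and
\begin{equation}\label{prod2}
|(Y^\kk)^*V^\kk|_\infty\leq|Y|_2|V|_2,\quad |(Y^\kk)^*V^\dd|_\infty\leq|Y|_\infty|V|_1,\quad \big|[(Y^\kk)^*V^\dd]_+\big|_2\leq\sqrt\eps\,|Y|_\infty|V|_1 .
\end{equation}
For the last bound, note that $(Y^\kk)^*S_\gamma v_\gamma$ has the kernel $Y(s+\eps\gamma,t)^\top v_\gamma(s)$. Its strictly causal part is supported in $s<t<s+\eps\gamma$. Consequently $\|[Y^*V]_+\|\leq c\|Y\|\|V\|$. Since $|\hat\Delta_i(p)|_1+|\hat\Delta_i(p)|_\infty\leq c\|p\|_\infty$ and $\|\Gamma\hat\Phi Y^s\|\leq c|Y\Pi_0|_2$, the first assertion follows.

{\it Step 2: a homotopy.} For $\varrho\in[0,1]$ define $L_\varrho(Y,p)=(\Upsilon,\pi)$ by
\begin{align}
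\Upsilon&=\cL Y+\varrho\Big[\sum_i\Pi_i\big(\hat U_i^\kk Y+Y^*\hat U_i^\kk+\hat\Delta_i(p)\big)\Big]_+,\label{L1}\\
\pi_i(s)&=p_i(s)-\varrho\int_s^T(\sigma\hat y^s)^\top p_i(\sigma\hat y^s)dt-\varrho\,q_i^P(\hat\xi^s,\Gamma\hat\Phi Y^s)-\varrho\,q_i^P(\Gamma\hat\Phi Y^s,\hat\xi^s).\label{L2}
\end{align}
Then $L_1=\fF'(0)$. The map $\cL$ acts separately on $Y^\dd$, $Y^\kk\Pi$ and $Y\Pi_0$. On the first two it is covered by Lemma \ref{lem4.1}, and on the third it is $[V\,\cdot\,]_+$, which is covered by (F2). So $L_0$ is invertible. By the method of continuity, it suffices to prove $\|(Y,p)\|\leq c\|(\Upsilon,\pi)\|$ uniformly in $\varrho$ and in small $\eps$.

Let $U^{(\varrho)}=V+\varrho(\sum_i\Pi_i\hat U_i^\kk-\cR)\Pi$. It is anticausal, and by (F1) its inverse is uniformly bounded in $|\cdot|_1+|\cdot|_\infty$. By (F2), equation \eqref{L1} is equivalent to
\begin{equation}\label{flat}
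Y=\big[(U^{(\varrho)})^{-1}Y^\flat\big]_+,\qquad Y^\flat:=\Upsilon-\Big[\sum_i\Pi_iY^*V_i+\varrho\,\cR Y+\varrho\sum_i\Pi_i\big(Y^*\hat U_i^\kk+\hat\Delta_i(p)\big)\Big]_+ .
\end{equation}

{\it Step 3: the estimate.} By (F3), these equations may be compressed to $[\tau,T]$. Let $\cN(\tau)$ be the norm of $(Y,p)$ on that interval. It is nonincreasing in $\tau$. Put
\[
\omega(\tau)=\|(\Upsilon,\pi)\|+\Big(\int_\tau^T\cN(t)^2dt\Big)^{1/2}+\big(\eps^{1/4}+|\cR|_2\big)\cN(\tau).
\]
By causality, the rows of $Y^*\hat U_i^\kk$ and $\hat\Delta_i(p)$ at times in $[\tau',T]$ depend only on $(Y,p)$ on $[\tau',T]$. Using \eqref{prod1} for rational $\tau'$, we obtain
\[
|(Y^*\hat U_i^\kk)(t,s)|+|\hat\Delta_i(p)(t,s)|\leq c\,\cN(t)\qquad\text{a.e.}
\]
From now on the norms of $Y$, $Y^\flat$ and $p$ are taken on $[\tau,T]$. We have $|\cR Y|_2\leq c|\cR|_2(|Y|_1+|Y|_2)$, and \eqref{prod2} gives $|[Y^*V_i]_+|_2\leq c\eps^{1/4}\cN(\tau)$. Therefore $|Y^\flat|_2\leq c\,\omega(\tau)$. We now estimate the unknowns in the following order.
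\begin{enumerate}
\item The operator $Y^\flat\Pi_0$ has no discrete part. So \eqref{flat} and \eqref{prod1} give $|Y\Pi_0|_2\leq c\,\omega(\tau)$.
\item Equation \eqref{L2} then gives $\|p\|_\infty\leq c\,\omega(\tau)$.
\item The discrete part of \eqref{L1} is $\cL Y^\dd=\Upsilon^\dd-\varrho[\sum_i\Pi_i\hat\Delta_i(p)^\dd]_+$. Hence $|Y|_1\leq c\,\omega(\tau)$, and so $|Y^\flat|_1\leq c\,\omega(\tau)$.
\item By \eqref{flat} and \eqref{prod1} again, $|Y|_2\leq c\,\omega(\tau)$.
\item The kernel part of \eqref{L1} gives $|Y|_\infty\leq c|\cL Y^\kk|_\infty\leq c(|\Upsilon|_\infty+\cN(\tau))$. Hence $\eps^{1/4}|Y|_\infty\leq c\,\omega(\tau)$.
\end{enumerate}
Thus $\cN(\tau)\leq c\,\omega(\tau)$. For small $\eps$, the last term of $\omega(\tau)$ can be absorbed by Lemma \ref{lem5.1}. Gronwall's inequality for $\cN^2$ yields $\cN(0)\leq c\|(\Upsilon,\pi)\|$.
\end{proof}

We can now state and prove the main result.

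\begin{mythm}\label{thm5.1}
Let {\bf(A1)} and {\bf(A2)} hold, and let $\kappa\leq\kappa_0$, with $\kappa_0$ as in Lemma \ref{lem4.2}. Then for all sufficiently small $\eps$ and all initial data, the game \eqref{state}--\eqref{cost} has exactly one affine subgame perfect equilibrium. Let $X^\eps,u^\eps,J_i^\eps$ be its state, controls and costs. Let $(P,\Theta)$ be the solution of \eqref{Ric} with the conjecture \eqref{Lambda}, and let
\[
d\bar X=(A+B\Theta)\bar X\,dt+\sigma(C+D\Theta)\bar X\,dW,\qquad \bar X(0)=\varphi(0).
\]
Then, as $\eps\to0$,
\begin{equation}\label{conv}
\E\sup_{0\leq t\leq T}|X^\eps-\bar X|^2+\E\int_0^T|u^\eps-\Theta\bar X|^2dt\to0,\qquad J_i^\eps\to\varphi(0)^\top P_i(0)\varphi(0).
\end{equation}
\end{mythm}

\begin{proof}
By Lemma \ref{lem5.1} and \eqref{limit}, $\|\fF(0)\|\to0$. By Lemma \ref{lem5.2}, the map $\zeta\mapsto\zeta-\fF'(0)^{-1}\fF(\zeta)$ is, for small $\eps$, a contraction of a ball of radius $c\|\fF(0)\|$ about zero. So \eqref{system} has a solution
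\[
\Phi^\eps=\hat\Phi(I+Y),\qquad P^\eps=P+p,\qquad \|(Y,p)\|\to0 .
\]
For this solution, $U_i-\hat U_i$ tends to zero in $|\cdot|_1$ and in operator norm. By Lemma \ref{lem4.1} and (F1), the solution is regular for small $\eps$. Theorem \ref{thm3.2} gives existence and uniqueness of the equilibrium.

The difference $U-U^{(1)}$ tends to zero in operator norm, so $U^{-1}$ is uniformly bounded on $L^2$. By Lemma \ref{lem5.1}, $\Gamma\Phi^\eps$ and its adjoint converge strongly, and $\xi^s\to\xi^{0,s}$ uniformly in $s$. Hence $U\to U^0$ strongly and $b_i\to b_i^0$. By \eqref{f} and \eqref{limit},
\[
f-f^0=-U^{-1}\Big(Uf^0+\sum_i\Pi_ib_i\Big)\to0 .
\]

Write \eqref{play} with $e=0$ as $\xi=\xi_\ini+\Gamma\Phi^\eps f+\mathcal I^\eps\xi$, where $\mathcal I^\eps(y,u,x)=\int_0^T\xi^s\sigma(s)y(s)dW(s)$. By It\^o's isometry, $\mathcal I^\eps\to\mathcal I^0$ in operator norm on $L^2_{\mathcal F}\times L^2_{\mathcal F}\times L^2(\mathcal F_T)$. The operator $I-\mathcal I^0$ is invertible, since it defines a stochastic Volterra equation with bounded kernel. Hence $\xi$ converges to the solution of the limit equation. By variation of constants, that solution is $((C+D\Theta)\bar X,\Theta\bar X,\bar X(T))$.

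This gives the convergence of the controls and of the costs. It\^o's formula for $\bar X^\top P_i\bar X$ identifies the limiting costs. Finally, subtract the two state equations. The convergence of $u^\eps$ and $y^\eps$, the continuity of translations in $L^2$, and the inequalities of Doob and Gronwall give the convergence of the state.
\end{proof}

\begin{Remark}
Some bound on $\kappa$ is necessary. Take one player, $y(t)=b\,(u(t)-u(t-\eps))$, $R_1=1$, $Q_1=-1$ and $G_1=0$. Then (A2) holds with $\check D=0$. If $4b^2>1$ and $\eps$ is small, controls which change sign at the multiples of $\eps$ make the cost unbounded below, so no equilibrium exists.
\end{Remark}

\section{Applications}

We now evaluate the limit in two situations. In the first, only the order of the delays matters. In the second, every rational relation between them does.

\subsection{The slower players lead}

\begin{mythm}\label{thm6.1}
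Suppose that $u_i$ enters $y$ only through $u_i(t-\eps\delta_i)$, for each $i$. Let {\bf(A1)} hold, and let {\bf(A2)} hold with $\check D=D$. Then for small $\eps$ the game has exactly one affine subgame perfect equilibrium. It converges, in the sense of \eqref{conv}, to the feedback Stackelberg--Nash equilibrium of the game without delay in which $i$ leads $j$ if $\delta_i>\delta_j$, and $i$ and $j$ move simultaneously if $\delta_i=\delta_j$.
\end{mythm}

\begin{proof}
Here $\kappa=0$, so Theorem \ref{thm5.1} applies with $\Lambda=\lambda$ and $P=\check P$. For the value functions $x^\top P_i(t)x$, the part of the Hamiltonian of player $i$ which depends on $u$ is
\[
u^\top h_i(t,P)u+2l_i^\top u,\qquad l_i=(B^\top P_i+D^\top Q_i^PC)x .
\]
The second line of \eqref{Ric} says that $\Theta(t)x$ is the outcome of the static game with these costs, played in order of decreasing $\delta_i$. The first line is the associated system of Hamilton--Jacobi--Bellman equations. These are the conditions which define the feedback Stackelberg--Nash solution (see \cite{BH84,BCCSSY19} for two players).
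\end{proof}

Consider the model of \cite{MS20} as in Remark \ref{rem2.1}, and let $u_i$ have the delay $\eps\delta_i$. Write $\bar D_i$ for the coefficient of the delayed control $u_i$ in the diffusion, and $\bar R_i$ for its weight in $J_i$. If $\delta_2>\delta_1$, then
\[
\lambda=\begin{bmatrix}I&-(R_1+\bar R_1+\bar D_1^\top P_1\bar D_1)^{-1}\bar D_1^\top P_1\bar D_2\\0&I\end{bmatrix},
\]
and \eqref{Ric} is the feedback Stackelberg Riccati system with leader $2$. If $\delta_1=\delta_2$, then $\lambda=I$ and the limit is the feedback Nash equilibrium. In this model, then, leadership is produced by unequal control delays in the diffusion. The delays in the drift and in the state do not affect the limit.

If $Q_i,G_i\geq0$ and the $\delta_i$ are distinct, then $P_i\geq0$ and $\Pi_ig_i\Pi_i\geq R_i$. Regularity is then automatic, and (A2) only excludes blow-up on $[0,T]$. L\"u et al. \cite[Theorems 4.1 and 4.2]{LMW26} exclude blow-up on every horizon in several two-player cases. One of them has scalar state and controls, nonnegative state weights, uniformly positive weights on each player's own control, and a follower whose diffusion coefficient is bounded away from zero.

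For instance, let
\[
dX=\big[X(t)+u_1(t-\eps\delta_1)+u_2(t-\eps\delta_2)\big]dW,\qquad J_i=\E\Big[\int_0^Tu_i^2dt+X(T)^2\Big].
\]
Here $0\leq-\dot P_i\leq P_i$ for each order of the delays, so (A2) holds for every $T$. The limiting gain $\Theta(T)^\top$ equals $(-\frac25,-\frac15)$, $(-\frac13,-\frac13)$ or $(-\frac15,-\frac25)$, according as $\delta_1<\delta_2$, $\delta_1=\delta_2$ or $\delta_1>\delta_2$.

\subsection{A jump at every rational ratio of the delays}

Now let each decision act twice, once immediately and once after a delay. For $b>0$ and $\theta>0$ consider
\begin{equation}\label{example}\left\{\begin{aligned}
dX(t)&=\Big[X(t)+b\big(u_1(t)+u_1(t-\eps)+u_2(t)+u_2(t-\theta\eps)\big)\Big]dW(t),\qquad X(0)=1,\\
J_i&=\E\Big[\int_0^Tu_i(t)^2dt+X(T)^2\Big],\qquad i=1,2 .
\end{aligned}\right.\end{equation}

\begin{mythm}\label{thm6.2}
For every $T>0$ there is $b_0>0$ such that the following holds for $0<b<b_0$.
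\begin{itemize}
\item[(i)] For every $\theta>0$, the game \eqref{example} has exactly one affine subgame perfect equilibrium for small $\eps$, and the limits $\cV_i(\theta)=\lim_{\eps\to0}J_i^\eps$ exist.
\item[(ii)] Each $\cV_i$ has bounded variation on $(0,\infty)$, is a pure jump function, and is continuous at every irrational $\theta$.
\item[(iii)] For coprime positive integers $p,q$ there are $a_1,a_2>0$, depending only on $p,q,T$, such that as $b\to0$,
\[
\cV_i\big(\tfrac pq+\big)-\cV_i\big(\tfrac pq-\big)=(-1)^{p+q+i-1}a_i\,b^{2(p+q)}+O\big(b^{2(p+q)+2}\big).
\]
\item[(iv)] For all but countably many $b\in(0,b_0)$, both $\cV_1$ and $\cV_2$ have different one-sided limits at every rational $\theta>0$.
\end{itemize}
\end{mythm}

\begin{proof}
For $\theta\leq1$ take $\bar r=1$, $\check D=0$ and $\delta_1=\delta_2=0$. Then (A2) holds with $\check P_i=e^{T-t}$, and $\kappa\leq4b$. So Theorem \ref{thm5.1} gives (i), with $b_0$ independent of $\theta$. For $\theta>1$, exchange the players and use the scale $\theta\eps$. The rest of the proof has four steps. Put $\mu=b^2$.

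{\it Step 1: the conjectures.} Consider series $\sum_{\bn\in\mathbf Z^2}x_\bn z^\bn$ with the norm $\sum(1+|n_1|+|n_2|)|x_\bn|$. Let $^*$ transpose the coefficients and replace $z^\bn$ with $z^{-\bn}$. Let $[\cdot]_+$ retain the terms with $n_1+\theta n_2>0$. The substitution $z^\bn\mapsto S_{n_1+\theta n_2}$ respects products, adjoints and truncation, and it does not increase the norm if $\theta\leq1$. The operators \eqref{frozen} are the images of
\[
\Pi_i-\nu_i\mathsf d^*\mathsf d,\qquad \mathsf d=(1+z_1,\ 1+z_2),\qquad \nu_i=-\mu P_i .
\]
Let $\nu=\operatorname{diag}(\nu_1,\nu_2)$. We introduce the following equation for a $2\times2$ matrix series $\mathsf M$:
\begin{equation}\label{M}\left\{\begin{aligned}
&\mathsf M=\nu\,\mathsf c^*\mathsf d+\mathsf L\mathsf K,\qquad \mathsf K=[\mathsf M]_+,\qquad \mathsf L=\mathsf M-\mathsf K,\\
&\mathsf c=(\mathsf c_1,\mathsf c_2),\qquad \mathsf c_i=\mathsf d_i+\mathsf d_j(1-\mathsf K_{jj})^{-1}\mathsf K_{ji}\quad(j\neq i).
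\end{aligned}\right.\end{equation}
For small complex $\nu$ this is a contraction near zero. Its solution is analytic in $\nu$ and of size $O(|\nu|)$. The bounds do not depend on the subset of $\mathbf Z^2$ which defines the truncation. Expanding $(1-\mathsf K_{jj})^{-1}$ as a geometric series shows, by induction on the degree, that all Taylor coefficients of $\mathsf M$ in $\nu$ are nonnegative.

Let $\Psi=(I-\mathsf K)^{-1}$. From $(I-\mathsf K)\Psi=I$ we get $(\mathsf d\Psi)_i=\mathsf c_i\Psi_{ii}$, and \eqref{M} says that $I-\nu\mathsf c^*\mathsf d=(I-\mathsf L)(I-\mathsf K)$. Hence the $i$th row of $\Psi^*(\Pi_i-\nu_i\mathsf d^*\mathsf d)\Psi$ is $\Psi_{ii}^*$ times the $i$th row of $I-\mathsf L$, which is anticausal. For small $b$, the image of $\Psi$ is therefore the unique solution in Lemma \ref{lem4.1}. This also holds for $\theta>1$, since rescaling the lags does not change the truncation.

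Let $\bar c_i(\nu)=2+O(|\nu|)$ be the sum of the coefficients of $\mathsf c_i$. Then $(D\Lambda)_i=b\,\bar c_i\Lambda_{ii}$, and the second line of \eqref{Ric} becomes
\[
\Theta_i=-b\,\bar c_iP_i\big(1+2b(\Theta_1+\Theta_2)\big).
\]
Eliminating $\Theta$, we find that $\cV_i=P_i(0)$, where
\begin{equation}\label{ODE}
-\dot P_i=f_i:=\frac{P_i\,(1+\mu\bar c_i^{\,2}P_i)}{\big(1+2\mu(\bar c_1P_1+\bar c_2P_2)\big)^2},\qquad P_i(T)=1,\qquad \bar c_i=\bar c_i(-\mu P_1,-\mu P_2).
\end{equation}
The right side is analytic in $(\mu,P)$ and equals $P_i+O(\mu)$ on bounded sets. So there is $\mu_0=\mu_0(T)>0$ such that, for every truncation,
\begin{equation}\label{series}
P_i(0)=\sum_{m\geq0}v_{i,m}\mu^m\quad\text{for }|\mu|<\mu_0,\qquad |v_{i,m}|\leq c\mu_0^{-m}.
\end{equation}
We take $b_0^2\leq\mu_0$.

{\it Step 2: supports.} Let $\be_1,\be_2$ be the unit vectors, and let $(i,\bn)$ denote the edge $\{\bn,\bn+\be_i\}$ of the lattice $\mathbf Z^2$. A \emph{step} joins two edges with a common vertex. The coefficient of $z^\bn$ in $(\mathsf d^*\mathsf d)_{ij}$ is the number of common vertices of $(j,0)$ and $(i,\bn)$. By induction on $m$ in \eqref{M}, the part of degree $m$ in $\nu$ of $\mathsf M_{ij}$ contains $z^\bn$ only if $(j,0)$ and $(i,\bn)$ can be joined in at most $m$ steps. In particular $|n_1|+|n_2|\leq m+1$ for such $\bn$.

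Hence $v_{i,m}$ depends on $\theta$ only through the signs of $n_1+\theta n_2$ with $|n_1|+|n_2|\leq m+1$. It is a step function with at most $(m+1)^2$ break points, all rational. Its total variation is at most $c(m+1)^2\mu_0^{-m}$. So \eqref{series} converges uniformly and in total variation, which proves (ii).

{\it Step 3: the first term affected by $p/q$.} As $\theta\to p/q$ from the right or from the left, each sign becomes constant. Mark the two limiting truncations by $+$ and $-$. By uniform convergence, they give the one-sided limits of $\cV_i$. They differ only at the nonzero multiples of $\bv=(p,-q)$. The truncation $-$ retains the positive multiples, and the truncation $+$ retains the negative ones.

Put $m=p+q-1$. For $l\geq1$, the lattice distance between a vertex of $(j,0)$ and a vertex of $(i,l\bv)$ is at least $l(p+q)-\mathbf 1_{j=1}-\mathbf 1_{i=2}$. Joining the two edges takes at least one step more than this distance. It therefore takes at least $m$ steps, and more than $m$ unless $l=1$ and $(i,j)=(2,1)$. The case $l\leq-1$ is symmetric. By induction on the degree, $\mathsf K^\pm$ and $\mathsf L^\pm$ agree in degrees below $m$, and $\mathsf M^\pm$ agree in degrees up to $m$. Thus
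\begin{equation}\label{jumpK}
\mathsf K^+-\mathsf K^-=\begin{bmatrix}0&\beta(\nu)z^{-\bv}\\-\alpha(\nu)z^{\bv}&0\end{bmatrix}+O(|\nu|^{m+1}).
\end{equation}
Here $\alpha$ and $\beta$ are the parts of degree $m$ of the coefficients of $z^{\bv}$ in $\mathsf M_{21}$ and of $z^{-\bv}$ in $\mathsf M_{12}$. They are homogeneous polynomials with nonnegative coefficients.

We claim that $\alpha$ and $\beta$ are not zero. Take $\theta$ irrational and close to $p/q$, and call $n_1+\theta n_2$ the date of the edge $(i,\bn)$. The chain
\[
(1,0),\ (1,\be_1),\ \dots,\ (1,(p-1)\be_1),\ (2,p\be_1-\be_2),\ \dots,\ (2,p\be_1-q\be_2)
\]
has $m$ steps. Its dates are distinct, and all its interior edges are later than both ends. We show that for any chain of $l$ steps with these two properties, the coefficient of $\mathsf M$ from its first edge to its last has a nonzero part of degree $l$. For $l=1$ this comes from the term $\nu\mathsf d^*\mathsf d$. For $l>1$, cut the chain at its earliest interior edge. Both pieces have the two properties. The first piece ends later than it starts, so it contributes to $\mathsf K$. The second ends earlier than it starts, so it contributes to $\mathsf L$. Their product occurs in $\mathsf L\mathsf K$, and nonnegativity excludes cancellation. Applying this to the displayed chain and to its reverse proves the claim.

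{\it Step 4: the jump of the costs.} By \eqref{jumpK},
\[
\bar c_1^{\,+}-\bar c_1^{\,-}=-2\alpha(\nu)+O(|\nu|^{m+1}),\qquad \bar c_2^{\,+}-\bar c_2^{\,-}=2\beta(\nu)+O(|\nu|^{m+1}).
\]
At $\bar c=(2,2)+O(\mu)$ we have $\partial f_i/\partial\bar c_i=O(\mu^2)$, and $\partial f_i/\partial\bar c_j=-4\mu P_1P_2+O(\mu^2)$ for $j\neq i$. At the same point $P$, the two vector fields in \eqref{ODE} therefore satisfy
\[\begin{aligned}
f_1^+-f_1^-&=8(-\mu)^{m+1}P_1P_2\,\beta(P_1,P_2)+O(\mu^{m+2}),\\
f_2^+-f_2^-&=-8(-\mu)^{m+1}P_1P_2\,\alpha(P_1,P_2)+O(\mu^{m+2}).
\end{aligned}\]
Both solutions equal $e^{T-t}+O(\mu)$, and both vector fields have the Jacobian $I+O(\mu)$ in $P$. Variation of constants gives (iii), with
\[
(a_1,a_2)=\frac{8e^T\big(e^{(p+q)T}-1\big)}{p+q}\,\big(\beta(1,1),\ \alpha(1,1)\big).
\]
Each jump is thus an analytic function of $\mu$ on $|\mu|<\mu_0$ which is not identically zero. It has at most countably many zeros. Taking the union over $i$ and $p/q$ proves (iv).
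\end{proof}

\section{Concluding remarks}

Starting from the model of \cite{MS20}, we removed the prescribed hierarchy and let the delays determine who reacts to whom. For fixed delays, the affine subgame perfect equilibria are described by the system \eqref{system}. Under (A1) and (A2), and with small secondary terms, the equilibrium exists and is unique for small delays, and it converges to the solution of the finite-dimensional system \eqref{Ric} (Theorem \ref{thm5.1}). With one delay per player, the limit is the feedback Stackelberg--Nash equilibrium led by the slower players (Theorem \ref{thm6.1}). With several delays per player, it can be discontinuous at every rational ratio of the delays (Theorem \ref{thm6.2}). The game obtained by setting the delays to zero therefore does not determine the limit.

Several questions remain open. Our uniqueness statement concerns affine profiles, although deviations are unrestricted, and nonlinear equilibria are not excluded. Assumption (A2) is a hypothesis on the delay-free Riccati system, whose global solvability is not known in general. Finally, we do not know whether a limit exists when the costs are convex and the secondary terms are large.

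\end{document}
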